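# SHARP WORST-CASE CONVERGENCE RATES FOR PARAMETER IDENTIFICATION IN REGULAR OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coefficient identification in elliptic equations from data with $H^1$-error $\delta$, the classical source condition alone gives the rate $O(\delta)$ in the Bregman distance. We study how much of this result survives for the obstacle problem. For a regular free boundary with strict complementarity and quadratic detachment, we prove the rate $O(\delta^{1/3})$. If the coefficient also stays away from its bounds, then $O(\delta)$ holds for all admissible convex regularizers exactly when the gradient of the obstacle vanishes on the free boundary. An example with a smooth load and a parabolic obstacle shows that the exponent $1/3$ is sharp for total variation regularization. For a squared weighted total variation, no reconstruction method has a better exponent. Without quadratic detachment, convergence can be arbitrarily slow.

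**Keywords.** Bregman distance; Energy least-squares; Lower bounds; Obstacle problem; Parameter identification; Total variation.

## 1. INTRODUCTION

Material parameters are often inferred from the response of a body to a known load. When the body can touch a rigid support, that response solves a variational inequality. The basic example is a membrane of stiffness $a$ above an obstacle $\psi$:

$$\min\{-\nabla\cdot(a\nabla u)-f,\ u-\psi\}=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The inverse problem is to estimate $\bar a$ from a measurement $z_\delta\in V:=H_0^1(\Omega)$ of $z=u(\bar a)$, where $\|z_\delta-z\|_V\le\delta$. Given a convex regularizer $R$ and $\kappa>0$, one computes a solution $a_{\kappa,\delta}$ of

$$\min_{a\in A}\ J_\delta(a)+\kappa R(a). \tag{1.2}$$

Here $A$ is the admissible set, and $J_\delta$ is the energy least-squares (ELS) or the output least-squares (OLS) functional,

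$$\frac12\int_\Omega a|\nabla(u(a)-z_\delta)|^2\qquad\text{or}\qquad\frac12\|u(a)-z_\delta\|_V^2. \tag{1.3}$$

Following Burger and Osher [2], we measure the error by the Bregman distance

$$D_{R,s^*}(a,\bar a):=R(a)-R(\bar a)-\langle s^*,a-\bar a\rangle,\qquad s^*\in\partial R(\bar a).$$

We first review what is known without an obstacle. The rates of Engl, Kunisch, and Neubauer [4], and their Bregman version by Resmerita and Scherzer [16], rest on the source condition

$$s^*:=Du(\bar a)^*w^*\in\partial R(\bar a)\quad\text{for some }w^*\in V^*, \tag{1.4}$$

together with a smallness condition. For particular coefficient problems, Engl and Zou [5] and Hào and Quyen [10, 11] obtained rates without smallness. Hào, Khan, and Reich did so for all variational equations given by a symmetric elliptic trilinear form.

**Theorem 1.1.** [9, Theorem 3.1 and Remark 3.1] *For such an equation, suppose that an $R$-minimizing solution $\bar a$ satisfies (1.4). If $\kappa\sim\delta$, then $D_{R,s^*}(a_{\kappa,\delta},\bar a)$ and $\|u(a_{\kappa,\delta})-z_\delta\|_V$ are both $O(\delta)$.*

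The extension to variational inequalities is proposed at the end of [9]. Existence, optimality conditions, and algorithms for identification in variational inequalities are treated in [8, 12, 15]; see also the recent work [13] on contact constraints. We know of no sharp rate under (1.4) for these problems. The abstract theory of Boţ and Hofmann [1] gives the rate $O(\delta^\theta)$ under the additional hypothesis

$$\|Du(\bar a)(a-\bar a)\|_V\le C\|u(a)-u(\bar a)\|_V^\theta. \tag{1.5}$$

It does not identify $\theta$ for (1.1), and it gives no lower bound.

We show that Theorem 1.1 fails for (1.1), even at points of Fréchet differentiability, and we find its replacement. Under the regularity assumptions $(\mathbb H_1)$–$(\mathbb H_4)$ below, our results are as follows.

- Condition (1.4) gives the rate $O(\delta^{1/3})$. This improves to $O(\delta^{2/3})$ for a Lipschitz adjoint state, and to $O(\delta)$ if $\nabla\psi=0$ on the free boundary (Theorem 3.1).
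- If $\bar a$ stays away from its bounds, the last condition is also necessary for the rate $O(\delta)$ to hold for all regularizers (Theorem 4.1 and Corollary 4.1).
- In an explicit example with $R=\mathrm{TV}$, no choice of small $\kappa$ improves the exponents $1/3$ and $2/3$ (Theorem 4.2).
- For suitable squared total variations, these exponents are optimal among all reconstruction methods (Theorem 4.4).

If the growth condition $(\mathbb H_3)$ is dropped, then (1.4) implies no rate at all (Theorem 4.3).

The loss comes from the free boundary. Moving it by $h$ changes the state by only $h^{3/2}$. A jump of the coefficient that moves with it changes the linearized state by $h^{1/2}$.

## 2. OPTIMIZATION FRAMEWORK FOR THE OBSTACLE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $f\in L^\infty(\Omega)$, and let $\psi\in C^2(\overline\Omega)$ be negative on $\partial\Omega$. We put $\|v\|_V=\|\nabla v\|_{L^2}$ and, for constants $0<c_1<c_2$,

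$$X=L^\infty(\Omega)\cap \mathrm{BV}(\Omega),\qquad A=\{a\in X\mid c_1\le a\le c_2\},\qquad K=\{v\in V\mid v\ge\psi\}.$$

With $T(a,u,v)=\int_\Omega a\nabla u\cdot\nabla v$, the state $u(a)$ is the unique element of $K$ such that

$$\langle\lambda(a),v-u(a)\rangle\ge0\ \text{ for all }v\in K,\qquad\text{where }\ \langle\lambda(a),v\rangle:=T(a,u(a),v)-\int_\Omega fv. \tag{2.1}$$

Testing with $u(a)-\varphi/L$ gives

$$\langle\lambda(a),\varphi\rangle\le0\quad\text{if }\varphi\in V\text{ and }\varphi\le L(u(a)-\psi)\text{ for some }L>0. \tag{2.2}$$

In particular, $\lambda(a)$ is a nonnegative functional. Both $u(a)\in V$ and $\lambda(a)\in V^*$ are bounded uniformly on $A$, and

$$c_1\|u(a)-u(b)\|_V\le\|(a-b)\nabla u(b)\|_{L^2}. \tag{2.3}$$

A *regularizer* is a convex functional $R:X\to\mathbb R$ whose restriction to $A$ is nonnegative, $L^1$-lower-semicontinuous, and bounded below by $\tau_1\mathrm{TV}-\tau_2$ for some $\tau_1,\tau_2>0$. By (2.3) and compactness in BV, problem (1.2) has a solution.

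Throughout, $a_{\kappa,\delta}$ is any solution of (1.2), for either functional in (1.3). We use only that $J_\delta(a)$ is comparable to $\|u(a)-z_\delta\|_V^2$. Positive constants $c,C$ are independent of $a,\delta,\kappa$ and of the small parameters $h,k$ introduced below.

Fix $\bar a\in A$, and set

$$z=u(\bar a),\quad \rho=z-\psi,\quad\Lambda=\{\rho=0\},\quad N=\Omega\setminus\Lambda,\quad d=\operatorname{dist}(\cdot,\Lambda).$$

We consider the following assumptions:

$(\mathbb H_1)$: The state $z$ is Lipschitz, and $\Lambda$ is the closure of a nonempty open set with $C^2$ boundary $\Gamma$.

$(\mathbb H_2)$: For some $c_0>0$, we have $\langle\lambda(\bar a),\varphi\rangle\ge c_0\int_\Lambda\varphi$ whenever $0\le\varphi\in V$.

$(\mathbb H_3)$: $\rho\ge c_0d^2$.

$(\mathbb H_4)$: $|\nabla\rho|\le Cd$.

These are the usual properties of a smooth nondegenerate obstacle problem whose free boundary has no singular points; see [3].

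Under $(\mathbb H_1)$, the set $\Lambda$ is compact in $\Omega$, and $V_0:=\{v\in V\mid v=0\text{ a.e. on }\Lambda\}$ coincides with $H^1_0(N)$. Moreover,

$$|\{0<d<h\}|\le Ch\quad(h>0),\qquad\|v/d\|_{L^2(N)}\le C\|v\|_V\quad(v\in V_0). \tag{2.4}$$

The second estimate is Hardy's inequality [7, Section 1.4.4]. By (2.2), $\lambda(\bar a)$ vanishes on $C_c^\infty(N)$, and hence on $V_0$. Thus $(\mathbb H_2)$ extends to all $\varphi\in V$ that are nonnegative on $\Lambda$.

The next lemma is a version of Mignot's differentiability theorem [14].

**Lemma 2.1.** *Assume $(\mathbb H_1)$ and $(\mathbb H_2)$. Then $u$ is Fréchet differentiable at $\bar a$ as a map from $X$ to $V$, and $Du(\bar a)b\in V_0$ is determined by*

$$T(\bar a,Du(\bar a)b,v)=-T(b,z,v)\quad\text{for all }v\in V_0.$$

*Proof.* Let $t_j\downarrow0$, $\|b_j\|_X\le1$, $a_j=\bar a+t_jb_j$, and $\xi_j=(u(a_j)-z)/t_j$. Estimate (2.3), with $c_1/2$ in place of $c_1$, bounds $\xi_j$. Along a subsequence, $b_j\to b$ a.e. and $\xi_j\rightharpoonup\xi$ in $V$.

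For $\varphi\in C_c^\infty(N)$ and large $j$, we may test (2.1) with $z+t_j\varphi$. This gives

$$\frac{c_0}{t_j}\int_\Lambda\xi_j+T(a_j,\xi_j,\xi_j-\varphi)+T(b_j,z,\xi_j-\varphi)\le0.$$

Since $\xi_j\ge0$ on $\Lambda$, it follows that $\xi\in V_0$. By density,

$$\limsup_j T(\bar a,\xi_j,\xi_j)\le T(\bar a,\xi,\varphi)-T(b,z,\xi-\varphi)\quad\text{for all }\varphi\in V_0.$$

Taking $\varphi=\xi$ proves strong convergence. Varying $\varphi$ then gives $\xi=Du(\bar a)b$. Since also $Du(\bar a)b_j\to\xi$, and the sequences were arbitrary, the claim follows. □

To $w^*\in V^*$ we associate the *adjoint state* $p\in V_0$, defined by $T(\bar a,p,v)=\langle w^*,v\rangle$ for $v\in V_0$. Then

$$Du(\bar a)^*w^*=-T(\cdot,z,p).$$

Every $p\in V_0$ arises in this way, from $w^*=T(\bar a,p,\cdot)$. Since $\lambda(\bar a)$ vanishes on $V_0$,

$$T(a-\bar a,z,p)=\langle\lambda(a),p\rangle-T(a,u(a)-z,p)\qquad(a\in A,\ p\in V_0). \tag{2.5}$$

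Without the multiplier term, this is the identity used in [9].

If $u(a)=z$, then $\lambda(a)$ also vanishes on $V_0$, so both sides of (2.5) are zero. Under (1.4), we then have $R(a)-R(\bar a)=D_{R,s^*}(a,\bar a)\ge0$. Hence the source condition makes $\bar a$ an $R$-minimizing solution.

## 3. CONVERGENCE RATES FOR THE OBSTACLE PROBLEM

We must estimate the multiplier term in (2.5). The idea is to replace $p$ by a function that has a small gradient in $L^1$ and agrees with $p$ where $u(a)$ touches the obstacle.

**Lemma 3.1.** *Assume $(\mathbb H_1)$. Let $a\in A$, $\varepsilon=\|u(a)-z\|_V$, and $p\in V_0$.*

(a) *If $p\le\rho$, then $\langle\lambda(a),p\rangle\le C\varepsilon$.*

*Assume also $(\mathbb H_3)$. Then the following hold.*

(b) *$|\langle\lambda(a),p\rangle|\le C\|p\|_V\,\varepsilon^{1/3}$. If $|\nabla z|\le Cd$ in $N$, then $\varepsilon^{1/3}$ can be replaced by $\varepsilon$.*

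(c) *If $k>0$ and $p\le d^2/(d+k)$, then $\langle\lambda(a),p\rangle\le C(\varepsilon k^{-1/2}+\varepsilon^2k^{-1})$.*

(d) *If $p\le d$, then $\langle\lambda(a),p\rangle\le C\varepsilon^{2/3}$.*

*Proof.* We may assume $\varepsilon>0$. The function $v=(z-u(a))^+$ satisfies

$$v\in V_0,\qquad\|v\|_V\le\varepsilon,\qquad0\le\rho-v\le u(a)-\psi. \tag{3.1}$$

By (2.5), every $\varphi\in V_0$ satisfies

$$\langle\lambda(a),\varphi\rangle\le C\varepsilon\|\varphi\|_V+C\int_N|\nabla z||\nabla\varphi|. \tag{3.2}$$

(a) By (2.2) and (3.1), $\langle\lambda(a),p\rangle\le\langle\lambda(a),v\rangle\le C\varepsilon$.

(b) Splitting $p$ into positive and negative parts, we may assume $p\ge0$ and $\|p\|_V=1$. On $N$, define

$$\rho_0=c_0d^2,\qquad q=\min\{p,\rho_0/\varepsilon\},\qquad\zeta=\min\{1,v/\rho_0\},\qquad\varphi=p-q+q\zeta,$$

and

$$H=|\nabla p|+\frac pd+\frac1\varepsilon\Big(|\nabla v|+\frac vd\Big),\qquad S=\min\Big\{1,\frac{\varepsilon H}{c_0d}\Big\}.$$

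By (2.4), $\|H\|_{L^2(N)}\le C$.

On $\{p>\rho_0/\varepsilon\}$, we have $S=1$ and $|\nabla q|\le2c_0d/\varepsilon\le2p/d$. Elsewhere $q=p$. Hence

$$|\nabla q|\le2H,\qquad|\nabla(p-q)|\le2HS.$$

Furthermore, $\zeta\le S$, $|\nabla\zeta|\le2\varepsilon H/\rho_0$, and $q\le\min\{\rho_0/\varepsilon,Hd\}$. Therefore

$$|\nabla\varphi|\le|\nabla(p-q)|+\zeta|\nabla q|+q|\nabla\zeta|\le6HS. \tag{3.3}$$

Since $0\le\varphi\le p$, we conclude that $\varphi\in V_0$ and $\|\varphi\|_V\le C$. By $(\mathbb H_3)$ and (3.1),

$$p-\varphi=q(1-\zeta)\le\frac{(\rho_0-v)^+}\varepsilon\le\frac{u(a)-\psi}\varepsilon.$$

Thus $0\le\langle\lambda(a),p\rangle\le\langle\lambda(a),\varphi\rangle$ by (2.2). For every $h>0$, (2.4) and (3.3) give

$$\int_N|\nabla\varphi|\le6\int_{\{0<d<h\}}H+\frac{C\varepsilon}h\int_NH^2\le C\Big(h^{1/2}+\frac\varepsilon h\Big).$$

Taking $h=\varepsilon^{2/3}$ and using (3.2) proves the first assertion. If $|\nabla z|\le Cd$ in $N$, then (3.3) bounds the integral in (3.2) by $C\varepsilon\int_NH^2$. This proves the second.

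(c) Put $\varphi=v/(c_0(d+k))$. Then $p-\varphi\le(u(a)-\psi)/(c_0k)$, and in $N$,

$$|\nabla\varphi|\le C\,\frac{|\nabla v|+v/d}{d+k}.$$

By (2.4), $\int_N(d+k)^{-2}\le C/k$. Hence $\|\varphi\|_V\le C\varepsilon/k$ and $\|\nabla\varphi\|_{L^1}\le C\varepsilon k^{-1/2}$. Now apply (2.2) and (3.2).

(d) Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $\Lambda$. Part (a) applies to a fixed multiple of $(1-\eta)p$. Also, $\eta p\le\eta d^2/(d+k)+k\eta$. By positivity of $\lambda(a)$ and (c),

$$\langle\lambda(a),p\rangle\le C(\varepsilon+\varepsilon k^{-1/2}+\varepsilon^2k^{-1}+k).$$

Take $k=\varepsilon^{2/3}$, and recall that $\varepsilon$ is bounded on $A$. □

Together with (2.5), part (b) establishes (1.5) on all of $A$ with $\theta=1/3$. The passage to rates is then standard [1].

**Theorem 3.1.** *Assume $(\mathbb H_1)$–$(\mathbb H_3)$ and (1.4), with adjoint state $p$. Let*

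- *$\theta=1/3$ in general;*
- *$\theta=2/3$ if $p\le Cd$, in particular if $p$ is Lipschitz;*
- *$\theta=1$ if $(\mathbb H_4)$ holds and $\nabla\psi=0$ on $\Gamma$.*

*Then*

$$D_{R,s^*}(a_{\kappa,\delta},\bar a)\le C\Big(\frac{\delta^2}\kappa+\kappa^{\theta/(2-\theta)}\Big),\qquad\|u(a_{\kappa,\delta})-z\|_V\le C\big(\delta+\kappa^{1/(2-\theta)}\big).$$

*For $\kappa\sim\delta^{2-\theta}$, these errors are $O(\delta^\theta)$ and $O(\delta)$, respectively.*

*Proof.* Write $a=a_{\kappa,\delta}$ and $\varepsilon=\|u(a)-z\|_V$. In the third case, $|\nabla z|\le Cd$ in $N$. In every case, (2.5) and Lemma 3.1 therefore give $-\langle s^*,a-\bar a\rangle\le C\varepsilon^\theta$. Comparing $a$ with $\bar a$ in (1.2) and using Young's inequality, we obtain

$$c\varepsilon^2+\kappa D_{R,s^*}(a,\bar a)\le C\delta^2+C\kappa\varepsilon^\theta\le C\delta^2+\frac c2\varepsilon^2+C\kappa^{2/(2-\theta)}.$$

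Both estimates follow. □

## 4. LOWER BOUNDS FOR THE INVERSE PROBLEM

Let $\mathcal W$ be the set of concave, nondecreasing, absolutely continuous functions $\omega:[0,\infty)\to[0,1]$ with

$$\omega(0)=0,\qquad\omega(1/2)=1,\qquad\omega'\in L^2.$$

It contains $\omega_\mu(t)=\min\{1,(2t)^\mu\}$ for $1/2<\mu\le1$, and each of its members satisfies $\omega\ge\omega_1$.

Our lower bounds have the form $c\,\omega(\delta^{2/3})$. As $\omega$ ranges over $\mathcal W$, they exclude every rate $\Theta(\delta)=o(\delta^{1/3})$. Indeed, choose $h_j\downarrow0$ with $h_j\le1/2$ and $\Theta(h_j^{3/2})\le4^{-j}h_j^{1/2}$. A multiple $\omega$ of $\sum_j2^{-j}h_j^{-1/2}\min\{t,h_j\}$ belongs to $\mathcal W$, and $\omega(\delta^{2/3})\ne O(\Theta(\delta))$.

### 4.1. A criterion for the rate $O(\delta)$

In this subsection we assume $(\mathbb H_1)$–$(\mathbb H_4)$. Let $\sigma$ be the signed distance to $\Gamma$, positive in $N$. It is $C^2$ near $\Gamma$, and $\nu=\nabla\sigma$ is the unit normal on $\Gamma$. The next proof uses a comparison function, as in Falk's error analysis [6].

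**Lemma 4.1.** *Let $h>0$ be small. Suppose that $\bar a+b\in A$, that $b=0$ on $\{\sigma>h\}$, and that*

$$T(b,\psi,\varphi)\ge-\frac{c_0}4\int_{\{\sigma<h\}}\varphi\quad\text{whenever }0\le\varphi\in V. \tag{4.1}$$

*Then $\|u(\bar a+b)-z\|_V\le Ch^{3/2}$, with $C$ independent of $b$.*

*Proof.* Put $y=\psi+\rho\min\{1,(d/h-1)^+\}\in K$. By $(\mathbb H_4)$ and (2.4), $\|y-z\|_V\le Ch^{3/2}$.

Let $\varphi=u(\bar a+b)-y$. On $\{\sigma<h\}$, we have $y=\psi$ and $\varphi\ge0$. Test (2.1) with $y$, use $(\mathbb H_2)$, and apply (4.1) to $\varphi^+$. This yields

$$\begin{aligned}c_1\|\varphi\|_V^2&\le-T(\bar a,y-z,\varphi)-\langle\lambda(\bar a),\varphi\rangle-T(b,\psi,\varphi)\\&\le Ch^{3/2}\|\varphi\|_V-\frac{3c_0}4\int_\Lambda\varphi+\frac{c_0}4\int_{\{0<\sigma<h\}}\varphi.\end{aligned}$$

Compare the values of $\varphi$ at $x+t\nu$ and $x-t\nu$, for $x\in\Gamma$ and $0<t<h$. Since normal coordinates have Jacobian $1+O(h)$,

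$$\int_{\{0<\sigma<h\}}\varphi\le2\int_\Lambda\varphi+Ch\int_{\{|\sigma|<h\}}|\nabla\varphi|\le2\int_\Lambda\varphi+Ch^{3/2}\|\varphi\|_V.$$

Hence $\|\varphi\|_V\le Ch^{3/2}$. □

**Theorem 4.1.** *Assume $(\mathbb H_1)$–$(\mathbb H_4)$ and $c_1<\operatorname{ess\,inf}\bar a\le\operatorname{ess\,sup}\bar a<c_2$.*

(a) *If $\partial_\nu\psi\not\equiv0$ on $\Gamma$, let $\Phi\in\mathcal W$.*

(b) *If $\partial_\nu\psi\equiv0$ but $\nabla\psi\not\equiv0$ on $\Gamma$, let $\Phi(t)=t^{2-\alpha}$ with $0<\alpha<1$.*

*In either case, there are a regularizer $R$ and an element $w^*$ satisfying (1.4) with the following property. For every small $\delta$, there are data with $\|z_\delta-z\|_V\le\delta$ such that*

$$D_{R,s^*}(a_{\kappa,\delta},\bar a)\ge c\,\Phi(\delta^{2/3})\quad\text{for every }\kappa>0.$$

*Proof.* We construct a fixed $p\in V_0$ and functions $b_h$, bounded in $X$, that satisfy the assumptions of Lemma 4.1 and

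$$T(b_h,z,p)\ge c\,\Phi(h)\quad\text{for small }h. \tag{4.2}$$

In both cases, $U$ is a small ball around a point $x_0\in\Gamma$. We use $b_0\in C_c^\infty(U)$ with $b_0(x_0)\ne0$, and $0\le\eta\in C_c^\infty(U)$ with $\eta=1$ near $\operatorname{supp}b_0$. We take $\|b_0\|_{C^1}$ small, which ensures in particular that $\bar a+b_h\in A$.

*Case* (a). Choose $U$ so that $|\nabla\psi\cdot\nabla\sigma|\ge c$ there, and choose $b_0$ with $b_0\nabla\psi\cdot\nabla\sigma\ge0$. Put

$$b_h=b_0\mathbf 1_{\{\sigma<h\}},\qquad p=\eta\,\Phi(d).$$

Integration by parts gives

$$T(b_h,\psi,\varphi)=\int_{\{\sigma=h\}}b_0(\nabla\psi\cdot\nabla\sigma)\varphi-\int_{\{\sigma<h\}}\nabla\cdot(b_0\nabla\psi)\,\varphi,$$

which implies (4.1). By the coarea formula, $p\in V_0$. Since $|\nabla z-\nabla\psi|\le Ch$ on $\{0<\sigma<h\}$, the same formula gives

$$T(b_h,z,p)=\int_{\{0<\sigma<h\}}b_0\,\Phi'(\sigma)\,\nabla z\cdot\nabla\sigma\ge c\,\Phi(h).$$

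*Case* (b). Choose $x_0$ with $\nabla\psi(x_0)\ne0$, and put $\tau=\psi-\psi(x_0)$. The gradients of $\sigma$ and $\tau$ are orthogonal at $x_0$, so these functions are part of a $C^2$ coordinate system near $x_0$. Define

$$\tilde b_h=b_0(1-d/h)^+,\qquad b_h=\tilde b_h\mathbf 1_{\{\tau<0\}},\qquad p=\eta\,d\,(d+|\tau|)^{-\alpha},$$

where $b_0\ge0$ and $p=0$ on $\Lambda$.

Since $|\nabla\psi\cdot\nabla\sigma|\le C|\sigma|$ in $U$, we have $|\nabla\cdot(\tilde b_h\nabla\psi)|\le C\|b_0\|_{C^1}\le c_0/4$ uniformly in $h$. Hence, for $\varphi\ge0$,

$$T(b_h,\psi,\varphi)\ge\int_{\{\tau=0\}}\tilde b_h|\nabla\psi|\varphi-\frac{c_0}4\int_{\{\sigma<h\}}\varphi,$$

which implies (4.1).

In $N\cap U$, we have $|\nabla p|\le C(d+|\tau|)^{-\alpha}$. This is square integrable because $\alpha<1$, so $p\in V_0$. For $\varphi=p$, the surface integral is at least $ch^{2-\alpha}$. The volume integral and $|T(b_h,\rho,p)|$ are both at most

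$$C\int_{U\cap\{0<d<h\}}d\,|\tau|^{-\alpha}\le Ch^2.$$

This proves (4.2).

*The regularizer.* In both cases the functions $b_h$ are bounded in $X$. Choose $M$ larger than $\mathrm{TV}(\bar a)$ and all $\mathrm{TV}(\bar a+b_h)$. With $s^*=-T(\cdot,z,p)$ and $\ell(a)=\langle s^*,a-\bar a\rangle$, set

$$R(a)=\ell(a)+\tfrac12|\ell(a)|+(\mathrm{TV}(a)-M)^++C.$$

For large $C$, this is a regularizer, and (1.4) holds. Moreover,

$$D_{R,s^*}(a,\bar a)\ge\tfrac12|\ell(a)|\ge R(\bar a)-R(a).$$

Take $z_\delta=u(\bar a+b_h)$ with $h=c\delta^{2/3}$. By Lemma 4.1, these data are admissible. Since $J_\delta(\bar a+b_h)=0$, every $\kappa>0$ gives

$$R(a_{\kappa,\delta})\le R(\bar a+b_h)=R(\bar a)-\tfrac12T(b_h,z,p).$$

The conclusion follows from (4.2). □

**Corollary 4.1.** *Assume $(\mathbb H_1)$–$(\mathbb H_4)$, and let $\bar a$ stay away from $c_1$ and $c_2$. The following are equivalent:*

(i) *For every regularizer and every $w^*$ satisfying (1.4), some choice $\kappa=\kappa(\delta,z_\delta)$ gives $D_{R,s^*}(a_{\kappa,\delta},\bar a)=O(\delta)$.*

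(ii) *$\nabla\psi=0$ on $\Gamma$.*

*Proof.* Use Theorem 3.1 for one direction. For the other, use Theorem 4.1 with $\Phi=\omega_1$ or $\alpha=3/4$. □

**Remark 4.1.** For the choice $\kappa\sim\delta$ of Theorem 1.1, Theorem 3.1 gives only $O(\delta^{1/5})$. This exponent is also sharp. In case (a), take $\Phi=\omega_\mu$ and $z_\delta=z$. Comparison with $\bar a+b_h$ gives $D_{R,s^*}(a_{\kappa,\delta},\bar a)\ge ch^\mu-Ch^3/\kappa$. Optimizing in $h$ yields $c\kappa^{\mu/(3-\mu)}$ for small $\kappa$, and $\mu/(3-\mu)\to1/5$ as $\mu\downarrow1/2$.

### 4.2. An example with total variation regularization

The regularizer in Theorem 4.1 was built for the proof. We now show that the same loss occurs for $\mathrm{TV}$, the model regularizer of [9].

Let $\Omega=B_2$, $r=|x|$, $c_1<1$, $c_2>2$, and $\psi=2-r^2$. Define $z=\psi+\rho$, where $\rho=0$ for $1\le r\le\sqrt2$ and $\rho=\frac12(r^2-2)^2$ for $r\ge\sqrt2$. In $B_1$, we use one of two profiles:

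(Q) $\rho=\frac12(1-r^2)^2$.

(F) $\rho$ is smooth and radial, $\rho'<0$ for $0<r<1$, and $\rho$ vanishes to infinite order at $r=1$.

**The load.** Let $f_1=-\Delta z$ in $B_1$. Extend it smoothly by $2n(2-r^2)-4r^2$ in case (Q), and by $2n$ in case (F). Let $f_2=4n(3-r^2)-8r^2$, which equals $-2\Delta z$ for $r>\sqrt2$.

Choose $r_1\in(1,\sqrt2)$ with $f_2\le4n-4$ on $[r_1,\sqrt2]$. Let $\chi(r)$ be smooth and nondecreasing, with $\chi=0$ for $r\le r_1$ and $\chi=1$ for $r\ge\sqrt2$. Set

$$f=(1-\chi)f_1+\chi f_2\in C^\infty(\overline\Omega).$$

On the annulus $1\le r\le\sqrt2$, we have $f\le2n(1+\chi)\le-\nabla\cdot((1+\chi)\nabla\psi)$. Thus $z=u(1+\chi)$, so the exact data are generated by a smooth coefficient.

**A family of exact solutions.** Fix $h_0\in(0,1/4]$ so small that $f\le4n-1$ and $2r+\rho'>0$ on $[1-h_0,\sqrt2]$. For $0\le h\le h_0$, define

$$a_h=1+\mathbf 1_{\{r>1-h\}},\qquad u_h=\begin{cases}\psi+(\rho-\rho(1-h))^+,&r\le1,\\ z,&r\ge1.\end{cases}$$

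The contact set of $u_h$ is $\{1-h\le r\le\sqrt2\}$. The distribution $-\nabla\cdot(a_h\nabla u_h)-f$ consists of the density $4n-f\ge1$ on this set and the surface density $2r+\rho'>0$ on $\{r=1-h\}$. Hence $u_h=u(a_h)$, and $(\mathbb H_1)$ and $(\mathbb H_2)$ hold at $a_h$.

In case (Q), $(\mathbb H_3)$ holds at $a_h$ with $c_0=1/4$, and $(\mathbb H_4)$ holds at $a_0$. We put $\bar a=a_0$. In both cases, for $0\le h\le l\le h_0$,

$$\|u_l-u_h\|_V\le\|\nabla\rho\|_{L^2(\{1-l<r<1\})}\le Cl^{3/2},\qquad\mathrm{TV}(\bar a)-\mathrm{TV}(a_l)\ge cl. \tag{4.3}$$

**Source elements.** As usual, we represent subgradients of TV by vector fields; see [2]. On $[3/2,2]$, the function $z'=2r(r^2-3)$ changes sign at $\sqrt3$. Hence there is a smooth nonincreasing function $E$ with $E=1$ on $[0,3/2]$, $E=0$ near $2$, $E'=0$ near $\sqrt3$, and

$$\int_{3/2}^2\frac{E'(t)}{t^{n-1}z'(t)}\,dt=0.$$

Indeed, $-E'$ can be taken as a convex combination of two bumps, one on each side of $\sqrt3$.

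Let $\mathcal G_h$ consist of the nonnegative $g\in H^1(0,2)$ that vanish on $[0,1/2]$ and for which $G:=r^{n-1}g$ is a constant multiple of $E$ on $[1-h,2]$. For $g\in\mathcal G_h$, put

$$p_g(r)=-\int_r^2\frac{G'(t)}{t^{n-1}z'(t)}\,dt,\qquad\langle s_g,a\rangle=\int_\Omega g\,\frac xr\cdot\nabla a,$$

where $\nabla a$ is understood as a measure.

The function $p_g\in V$ vanishes for $1-h\le r\le3/2$, and $\|p_g\|_V\le C\|g\|_{H^1}$. Since $u_h'=z'$ wherever $G'\ne0$, integration by parts gives

$$\langle s_g,a\rangle=-\int_\Omega a\,r^{1-n}G'=-T(a,u_h,p_g).$$

Thus $s_g=Du(a_h)^*w^*$, with adjoint state $p_g$ and $\|w^*\|_{V^*}\le C\|g\|_{H^1}$. Also,

$$\langle s_g,a\rangle\le\int_\Omega g|\nabla a|,\quad\text{with equality for }a=a_h. \tag{4.4}$$

For $\omega\in\mathcal W$, let $g_\omega\in\mathcal G_0$ equal $1-\omega(1-r)$ on $[0,1]$. Then $g_\omega\le1$, with equality only at $r=1$. By (4.4), $s^*=s_{g_\omega}$ satisfies (1.4) for $R=\mathrm{TV}$, and

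$$D(a):=D_{\mathrm{TV},s^*}(a,\bar a)\ge\int_\Omega(1-g_\omega)|\nabla a|\ge\int_{B_1}\omega(d)|\nabla a|. \tag{4.5}$$

If $\omega\in C^\infty([0,\infty))$, then $p_{g_\omega}$ is smooth on $\overline N$. In that case $w^*$ can be chosen in $C^\infty(\overline\Omega)$.

The coefficient $\bar a$ is the only TV-minimizing solution. Any such solution $a$ has $D(a)=0$, so it is constant on each side of $\{r=1\}$. The equation in $N$ then forces $a=\bar a$.

**Theorem 4.2.** *Consider case* (Q) *with $R=\mathrm{TV}$, $\omega\in\mathcal W$, and $s^*=s_{g_\omega}$. There are $c,\delta_0,\kappa_0>0$ with the following property. For every $\delta\le\delta_0$, there are data with $\|z_\delta-z\|_V\le\delta$ such that, for all $\kappa\le\kappa_0$,*

$$D_{\mathrm{TV},s^*}(a_{\kappa,\delta},\bar a)\ge c\,\omega(\delta^{2/3}+\kappa^{1/2}),\qquad\|u(a_{\kappa,\delta})-z\|_V\ge c\,(\delta+\kappa^{3/4}).$$

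*Proof.* Take $z_\delta=u_h$ with $h=c\delta^{2/3}$, which is admissible by (4.3). Write

$$a=a_{\kappa,\delta},\qquad e=\|u(a)-z_\delta\|_V,\qquad\varepsilon=\|u(a)-z\|_V.$$

*Step 1: The minimizer loses total variation.* Let $l=\max\{h,\gamma\kappa^{1/2}\}$. If $l=h$, then $J_\delta(a_l)=0$. Otherwise $J_\delta(a_l)\le Cl^3=C\gamma^2\kappa l$. Fix $\gamma>0$ small, and compare $a$ with $a_l$ in (1.2). By (4.3),

$$\frac{e^2}\kappa+l\le C\big(\mathrm{TV}(\bar a)-\mathrm{TV}(a)\big),\qquad\varepsilon\le e+Cl^{3/2},\qquad\kappa\le Cl^2. \tag{4.6}$$

*Step 2: The Bregman distance detects this loss.* For $0<k\le1/4$, define $g_k\in\mathcal G_0$ by

$$r^{n-1}g_k=G_k=\big(1-4n(d-k)^+\big)^+\quad\text{for }r\le1,$$

where $d=1-r$. Since $r^{n-1}\ge1-nd$, we have $g_k\le1+C\min\{d,k\}$ in $B_1$. Outside $B_1$, we have $g_k\le1$. Concavity and monotonicity give $\min\{d,k\}\le k\,\omega(d)/\omega(k)$. Hence (4.4) and (4.5) imply

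$$\begin{aligned}\mathrm{TV}(\bar a)-\mathrm{TV}(a)&=T(a-\bar a,z,p_{g_k})+\langle s_{g_k},a\rangle-\mathrm{TV}(a)\\&\le T(a-\bar a,z,p_{g_k})+\frac{Ck}{\omega(k)}D(a).\end{aligned} \tag{4.7}$$

In $B_1$, we have $p_{g_k}\le C(1-G_k)\le C(d-k)^+$. Outside $B_1$, the function $p_{g_k}$ is bounded, independent of $k$, and zero for $r\le3/2$. Thus $p_{g_k}\le Cd^2/(d+k)$ in $\Omega$, and $\|p_{g_k}\|_V\le C$. By (2.5) and Lemma 3.1(c),

$$T(a-\bar a,z,p_{g_k})\le C(\varepsilon k^{-1/2}+\varepsilon^2k^{-1}). \tag{4.8}$$

*Step 3: Choice of $k$.* Let $k=Ml$ with $M\ge1$. Combining (4.6)–(4.8) gives

$$\frac{e^2}\kappa+l\le C\Big(\frac e{\sqrt k}+\frac{e^2}k+\frac l{\sqrt M}\Big)+\frac{CMl}{\omega(Ml)}D(a),$$

with $C$ independent of $M$. Since $\kappa/k\le Cl/M$, for large $M$ we have

$$\frac{Ce}{\sqrt k}\le\frac{e^2}{2\kappa}+\frac{Cl}M,\qquad\frac{Ce^2}k\le\frac{e^2}{2\kappa}.$$

Fix $M$ so large that the remaining multiples of $l$ on the right add up to at most $l/2$. Then choose $\delta_0,\kappa_0$ so that $Ml\le h_0$. We obtain $D(a)\ge c\,\omega(Ml)\ge c\,\omega(l)$, which is the first assertion.

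Finally, $g_{\omega_1}\le1$ has a Lipschitz adjoint state. By (4.4), (2.5), and Lemma 3.1(d),

$$\mathrm{TV}(\bar a)-\mathrm{TV}(a)\le T(a-\bar a,z,p_{g_{\omega_1}})\le C\varepsilon^{2/3}.$$

Together with (4.6), this gives $\varepsilon\ge cl^{3/2}$, which is the second assertion. □

**Remark 4.2.** Take $\omega$ smooth, so that $f$, $\psi$, and $w^*$ are all smooth. By Theorems 3.1 and 4.2, the best worst-case Bregman error over $\kappa\le\kappa_0$ has exact order $\delta^{2/3}$. For $\kappa\sim\delta$, the worst-case Bregman error and residual have exact orders $\delta^{1/2}$ and $\delta^{3/4}$. Thus both conclusions of Theorem 1.1 fail.

The next result shows that the growth condition $(\mathbb H_3)$ cannot be dropped.

**Theorem 4.3.** *Let $\Theta$ be continuous and strictly increasing, with $\Theta(0)=0$. There are a profile* (F)*, a smooth $w^*$ satisfying (1.4) for $R=\mathrm{TV}$, and $\kappa_0>0$ with the following property. For every small $\delta$, there are data with $\|z_\delta-z\|_V\le\delta$ such that*

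$$D_{\mathrm{TV},s^*}(a_{\kappa,\delta},\bar a)\ge\Theta(\delta)\quad\text{for all }\kappa\le\kappa_0.$$

*Proof.* Near $r=1$, take $-\rho'$ to be a sum of overlapping smooth bumps with rapidly decreasing positive coefficients. We can arrange that

$$\|\nabla\rho\|_{L^2(\{1-h<r<1\})}\le\Theta^{-1}(h^2)\quad\text{for all small }h.$$

Choose a smooth $\omega\in\mathcal W$, and put $z_\delta=u_h$ with $h=\Theta(\delta)^{1/2}$.

The proofs of (4.6) and (4.7) remain valid. For $k=1/4$, the function $p_{g_k}$ vanishes near $\Lambda$, so $p_{g_k}\le C\rho$. By (2.5) and Lemma 3.1(a),

$$\frac{e^2}\kappa+l\le C\big(e+l^{3/2}+D(a)\big)\le\frac{e^2}\kappa+C\big(l^2+l^{3/2}+D(a)\big).$$

For small $\delta$ and $\kappa$, it follows that $D(a)\ge cl\ge c\,\Theta(\delta)^{1/2}\ge\Theta(\delta)$. □

### 4.3. A lower bound for all reconstruction methods

One might hope to recover the rate $O(\delta)$ with another objective functional. The classical two-point argument rules this out. Since the Bregman distance of TV vanishes at constant functions, we square the regularizer.

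**Theorem 4.4.** *Consider case* (Q)*, and let*

$$R(a)=\frac12\Big(\int_\Omega\beta|\nabla a|\Big)^2,$$

*where either*

(a) *$\omega\in\mathcal W$ and $\beta=1-\frac12\omega((1-r)^+)$, or*

(b) *$\omega=\omega_1$ and $\beta\equiv1$.*

*For $0\le h\le h_0$, there are $s_h^*=Du(a_h)^*w_h^*\in\partial R(a_h)$ with $\|w_h^*\|_{V^*}\le C$ such that, for all small $\delta$,*

$$\inf_{\mathcal M:V\to A}\ \sup_{0\le h\le h_0}\ \sup_{\|y-u(a_h)\|_V\le\delta}D_{R,s_h^*}(\mathcal M(y),a_h)\ge c\,\omega(\delta^{2/3}).$$

*In case* (b)*, the adjoint states are uniformly Lipschitz.*

*Proof.* Put $P(a)=\int_\Omega\beta|\nabla a|$ and $g^0=g_\omega$. For $h>0$, define $g^h\in\mathcal G_h$ by

$$g^h=\beta\min\{1,(4r-2)^+\}\quad\text{on }[0,1-h].$$

These functions are bounded in $H^1(0,2)$, and they are uniformly Lipschitz in case (b). Since $\beta$ is nondecreasing, $g^h\le\beta$ for all $h\ge0$, with equality at $r=1-h$.

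Set $s_h^*=P(a_h)s_{g^h}$. By (4.4), every $a\in X$ satisfies

$$R(a)-R(a_h)-\langle s_h^*,a-a_h\rangle\ge\frac12\big(P(a)-P(a_h)\big)^2+P(a_h)\int_\Omega(\beta-g^h)|\nabla a|. \tag{4.9}$$

Since $c\le P(a_h)\le C$, the source conditions hold with the asserted bounds.

Let $h>0$ and $t=(1-r)^+$. In both cases, $\beta-g^0\ge\frac12\omega(t)$. For $t\le h$, we also have

$$\beta-g^h\ge\tfrac12\big(\omega(h)-\omega(t)\big).$$

In case (a), this follows from $g^h\le1-\frac12\omega(h)$. In case (b), it follows from $g^h\le(1-h)/(1-t)$. Consequently,

$$2\beta-g^0-g^h\ge\tfrac12\omega(h)\quad\text{in }\Omega. \tag{4.10}$$

If $P(a)\le P(a_0)/2$, the quadratic term in (4.9) gives $D_{R,s_0^*}(a,a_0)\ge c$. Otherwise $\mathrm{TV}(a)\ge c$, and we use (4.10). Either way,

$$D_{R,s_0^*}(a,a_0)+D_{R,s_h^*}(a,a_h)\ge c\,\omega(h)\quad\text{for every }a\in A.$$

For $h=c\delta^{2/3}$, the datum $y=z$ is within $\delta$ of both $u(a_0)$ and $u(a_h)$. Taking $a=\mathcal M(z)$ completes the proof. □

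## 5. CONCLUDING REMARKS

For regular obstacle problems, the source condition still yields convergence rates without a smallness assumption, but the worst-case exponent falls from $1$ to $1/3$. For coefficients away from their bounds, the rate $O(\delta)$ persists for all regularizers exactly when $\nabla\psi$ vanishes on the free boundary.

One case is only partly resolved. If $\nabla\psi$ is everywhere tangent to $\Gamma$ without vanishing identically there, Theorems 3.1 and 4.1 place the optimal exponent in $[1/3,2/3]$ but do not determine it. It would also be natural to find the corresponding exponents for singular free boundaries and for the Signorini problem.
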